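\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\svd}{svd}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\trace}{trace}

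\title{Small-Step Douglas-Rachford Splitting for\\
Structured Low-Rank Approximation:\\
Convergence from Feasible Starts Despite a Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-convex Douglas-Rachford method for minimizing a strictly
convex quadratic cost over the matrices of bounded rank in an affine subspace.
No convex relaxation is assumed to be exact. For complex matrices and almost
every linear term of the cost, we prove a dichotomy on each irreducible
component of the feasible set. If a dimension condition holds at one point of
the component, the method converges linearly to a strict local minimizer from
almost every start on it, for all step sizes below a threshold that depends on
the data and the start. Otherwise, no start and no step size give convergence
to a point of the component. Hankel and Toeplitz structures are of the first
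kind. For real matrices the dichotomy is false. For real Hankel approximation,
we prove small-step convergence to a stationary point from every feasible start
that beats all Hankel matrices of lower rank, and we show that the step size
may have to be exponentially small in the dimension.
\end{abstract}

\section{INTRODUCTION}

Douglas-Rachford splitting~\cite{lions} is a popular heuristic for structured
low-rank approximation, because an iteration needs only a truncated singular
value decomposition and a least-squares solve. Over $\F=\R$ or $\F=\C$, the
problem reads
\begin{equation}\label{eq:problem}
\underset{M\in\F^{n\times m}}{\textnormal{minimize}}\quad f_1(M)+f_2(M),
\end{equation}
where
\begin{align*}
f_1(M)&:=\tfrac{\mu}{2}\|M\|^2+\chi_{\rk(\cdot)\le r}(M),\\
f_2(M)&:=\tfrac12\langle M,\cW M\rangle-\langle H,M\rangle+\chi_{\cL}(M).
\end{align*}
Here $\|\cdot\|$ is the Frobenius norm, $\chi$ denotes an indicator function
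and $H$ is the data matrix. We assume throughout that
\begin{itemize}
\item $\cL$ is an affine subspace over $\F$ that contains a matrix of rank
greater than $r\ge1$,
\item $\mu\ge0$, and the weight $\cW$ is a positive semi-definite operator,
\item $\cQ:=\mu I+\cW$ is positive definite on the direction space
$L:=\cL-\cL$.
\end{itemize}
The basic example is $\mu=1$, $\cW=0$, with $\cL$ the space of Hankel matrices.

Grussler and Giselsson~\cite{gg} proved local convergence under a condition on
the dual singular values. This condition forces the optimal convex relaxation
of~\cite{grg} to be exact. However, their Hankel experiment also converged for
the ranks at which the relaxation failed, which is where the non-convex method
is most needed. From a description of its fixed points, they suggested that a
small step size $\gamma$ can restore convergence when there is a duality gap.
Related iterations are used with empirical success in spectral
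estimation~\cite{actw,condat}.

Other convergence results do not cover this situation. The global analyses
in~\cite{lipong,themelis,wang} need a smooth term, while both terms
of~\eqref{eq:problem} contain a constraint. The results
in~\cite{hesse,hln,phan} are local and concern feasibility problems. The theory
of Lagrangian methods in~\cite{bst} assumes a surjective constraint Jacobian.
In contrast, the Hankel matrices never meet the rank-$r$ matrices transversally
if $r\le\min\{n,m\}-2$, and so the multipliers are not unique.

In this paper we determine, for every complex affine structure and almost every
$H$, when small steps give convergence from almost every feasible start. Call a
feasible matrix of rank $r$ \emph{regular} if the feasible set is locally a
manifold of the dimension predicted by the linearized constraints. On each
irreducible component of the feasible set, exactly one of the following holds.
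\begin{itemize}
\item The component has a regular point. Then, from almost every start on it
and for all sufficiently small $\gamma$, the method converges linearly to a
strict local minimizer (Theorem~\ref{thm:main}). The start may be arbitrarily
far from every solution, and the duality gap may be of any size.
\item The component has no regular point. Then the method cannot converge to
any of its points, whatever the start and the step size
(Theorem~\ref{thm:converse}).
\end{itemize}
In particular, for almost every complex Hankel matrix, the method started at a
random sum of $r$ exponentials converges with probability tending to one as
$\gamma\to0$.

The proof has two parts. First, we show that the method follows the gradient
flow on the regular feasible points. A Lyapunov function bounds the length of
the iteration uniformly in $\gamma$, and this bound controls the undetermined
part of the multiplier for all time. This part holds over both fields and for
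every $H$ (Theorem~\ref{thm:track}). Second, the flow must be kept away from
points where the rank drops or the intersection degenerates. Rank-deficient
points are a known obstacle for first-order methods~\cite{levin}. We use that
complex submanifolds have zero mean curvature. The flow therefore contracts
volume at a bounded rate, however strongly the feasible set is curved, and
almost no trajectory reaches a singular point.

Several ingredients are borrowed. The separation into slow and fast variables
is that of singular perturbation theory~\cite{fenichel}. Regularity is the
non-tangential intersection condition that Andersson and Carlsson~\cite{ac}
used for alternating projections. The length estimate adapts the argument of
{\L}ojasiewicz~\cite{loj,absil}. The avoidance argument is in the spirit of
Aizenman~\cite{aizenman}, with a cut-off function of the kind used by Li and
Tian~\cite{litian}, and the genericity argument is the dimension count of
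Euclidean distance degree theory~\cite{draisma}.

The admissible step size is not explicit, and arbitrary infeasible starts are
not covered. We show by examples that the step size must depend on the start,
that the zero start can fail for every step size, and that the dichotomy is
false over $\R$. Real Hankel approximation is treated separately in
Section~\ref{sec:example}.

\section{Background}

We regard $\F^{n\times m}$ as a real Euclidean space with
$\langle X,Y\rangle:=\operatorname{Re}\trace(X^*Y)$. The orthogonal projector
onto a subspace $S$ is $P_S$. The singular values of $Z$ are
$\sigma_1(Z)\ge\sigma_2(Z)\ge\dots$, and $\svd_r(Z)$ is the set of best
approximations of $Z$ of rank at most $r$. The cost and the feasible set
of~\eqref{eq:problem} are
\[
f(M):=\tfrac12\langle M,\cQ M\rangle-\langle H,M\rangle,\qquad
\cF:=\{M\in\cL:\rk(M)\le r\}.
\]
The sublevel sets of $f$ on $\cF$ are compact.

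\subsection{Douglas-Rachford Splitting}

Fix $0<\rho<2$. For a step size $\gamma>0$ and a start $Z_0$, the iteration is
\begin{equation}\label{eq:DR}
\begin{aligned}
X_k&\in\prox_{\gamma f_1}(Z_{k-1})=(1+\gamma\mu)^{-1}\svd_r(Z_{k-1}),\\
Y_k&=\prox_{\gamma f_2}(2X_k-Z_{k-1}),\\
Z_k&=Z_{k-1}+\rho(Y_k-X_k).
\end{aligned}
\end{equation}
The second proximal mapping is affine. For any $M\in\cL$,
\begin{equation}\label{eq:prox2}
\prox_{\gamma f_2}(U)=M+(I+\gamma P_L\cW P_L)^{-1}
P_L\bigl(U-M-\gamma(\cW M-H)\bigr).
\end{equation}
Hence the iteration depends on $H$ only through $P_LH$.

\subsection{Regular Points}\label{sec:regular}

For $M\in\cF$, let $T_M$ be the common kernel of the differentials at $M$ of
all minors of order $r+1$. If $\rk(M)<r$, then $T_M=\F^{n\times m}$. If
$\rk(M)=r$, then $T_M$ is the tangent space of the rank-$r$ manifold:
\begin{align*}
T_M&=\{E: a^TEb=0\text{ whenever }a^TM=0\text{ and }Mb=0\},\\
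T_M^\perp&=\{R: R^*M=0,\ MR^*=0\}.
\end{align*}
In this case $\svd_r$ is single-valued and smooth near $M$, with derivative
$P_{T_M}$ at $M$. The linearized constraints define the subspace
\[
S_M:=L\cap T_M .
\]
By the implicit function theorem, $\cF$ is contained near $M$ in an
$\F$-analytic submanifold of dimension $\dim S_M$. We call $M$ \emph{regular}
if $\rk(M)=r$ and $\cF$ coincides near $M$ with such a manifold.

Since $\dim S_M$ is upper semi-continuous, the set $\cM$ of regular points is
open in $\cF$. It is an analytic manifold with tangent spaces $S_M$, whose
connected components may differ in dimension. The gradient of $f$ on $\cM$ is
\[
g(M):=P_{S_M}\nabla f(M),
\]
and $\phi_t$ denotes the maximal flow of $\dot M=-g(M)$ in $\cM$. A point
$M\in\cF$ is \emph{stationary} if $\nabla f(M)\perp S_M$. A regular stationary
point is \emph{non-degenerate} if the Hessian of $f|_{\cM}$ is invertible
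there.

\subsection{Semi-Algebraic and Analytic Sets}

We use the following standard facts.
\begin{enumerate}[(F1)]
\item A semi-algebraic set $A\ne\emptyset$ has finitely many connected
components and satisfies $\dim(\overline A\setminus A)<\dim A$. If $\pi$ is a
polynomial map whose fibres in $A$ have dimension at most $j$, then
$\dim\pi(A)\le\dim A\le\dim\pi(A)+j$ (see~\cite{bcr}).
\item If, in addition, $A$ is bounded, then the $j$-dimensional Hausdorff
measures of these fibres are uniformly bounded (see~\cite[Chapter~5]{yomdin}).
\item If $\Omega\subset\cM$ is compact, then there are a non-empty finite set
$\cC\subset\R$, an exponent $\vartheta\in[\frac12,1)$ and a constant $C$ such
that
\[
\dist(f(M),\cC)^{\vartheta}\le C\|g(M)\|\quad\text{for all }M\in\Omega .
\]
This is the {\L}ojasiewicz gradient inequality~\cite{loj}, applied on a finite
cover of $\Omega$.
\end{enumerate}

\section{Theoretical Results}

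This section provides the two ingredients of the convergence analysis. Proofs
that are not given in the text can be found in the appendix.

For $M\in\cM$, decompose $\F^{n\times m}=S_M\oplus D_M\oplus G_M$, where
\[
D_M:=L^\perp\cap T_M^\perp,\qquad G_M:=(S_M\oplus D_M)^\perp .
\]
The space $D_M$ describes the non-uniqueness of the multipliers. The three
spaces have locally constant dimensions, so they depend smoothly on $M$. Since
$S_M^\perp=L^\perp+T_M^\perp$, the equation
\begin{equation}\label{eq:R}
P_L(\nabla f(M)+R)=g(M),\qquad R\in T_M^\perp,
\end{equation}
is solvable. Its least-norm solution $R(M)$ is smooth on $\cM$.

\begin{lem}\label{lem:step}
Let $K\subset\cM$ be compact. On a neighbourhood of $\{0\}\times K$ there is a
smooth map $(\gamma,Z)\mapsto(M,N,E)$ such that
\begin{equation}\label{eq:coord}
Z=(1+\gamma\mu)M+\gamma R(M)+N+E,\qquad M\in\cM,\ N\in D_M,\ E\in G_M,
\end{equation}
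and $(0,M)\mapsto(M,0,0)$ for $M\in K$. For $\gamma>0$ define
\[
\eta:=\gamma+\|N\|+\|E\|,\quad s:=\gamma\|g(M)\|+\|E\|,\quad
\Lambda:=f(M)+\gamma^{-1}\|E\|^2 .
\]
There are $\bar\eta,c,C>0$ and $\theta\in(0,1)$ with the following property.
If $M\in K$ and $\eta\le\bar\eta$, then the step $Z\mapsto(X,Y,Z^+)$
of~\eqref{eq:DR} is unique, the coordinates of $Z^+$ are defined, and
\begin{align}
\|Z^+-Z\|+\|X-M\|+\|Y-M\|&\le Cs,\label{eq:size}\\
\|M^+-M+\rho\gamma g(M)\|+\|N^+-N\|&\le C\eta s,\label{eq:slow}\\
\|E^+\|&\le\theta\|E\|+C\eta s,\label{eq:fast}\\
\Lambda^+&\le\Lambda-c\,s^2/\gamma.\label{eq:descent}
\end{align}
\end{lem}

Thus $M$ takes an approximate gradient step and $E$ contracts. The coordinate
$N$ is not damped, but its change is proportional to $s$, so a bound on the sum
of the $s$ will control it.

Now let $\F=\C$. Then $\cF$ is a complex algebraic set and has finitely many
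irreducible components. On a component of complex dimension $d$, the words
``almost every'' refer to $2d$-dimensional Hausdorff measure.

\begin{lem}\label{lem:component}
Let $\F=\C$, and let $\cV$ be an irreducible component of $\cF$ of complex
dimension $d$. Then $\dim_\C S_M\ge d$ for all $M\in\cV$, with equality if and
only if $M$ is regular. In particular, $\cV\setminus\cM$ is an algebraic set.
\end{lem}

\begin{prop}\label{prop:flow}
Let $\F=\C$, and let $\cV$ be an irreducible component of $\cF$ with
$\cV^\circ:=\cV\cap\cM\neq\emptyset$.
\begin{enumerate}[i.]
\item For every $H$ and almost every $M\in\cV^\circ$, the trajectory
$\phi_t(M)$ exists for all $t\ge0$.
\item For almost every $H$, all stationary points in $\cV^\circ$ are
non-degenerate, and each bounded set contains finitely many of them. For such
$H$ and almost every $M\in\cV^\circ$, the trajectory $\phi_t(M)$ converges to a
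non-degenerate local minimizer in $\cV^\circ$.
\end{enumerate}
\end{prop}

\section{Convergence Analysis}

We first show that the iteration converges whenever the gradient flow enters a
component of a sublevel set on which all points are regular. This needs neither
transversality nor a second-order condition.

\begin{thm}\label{thm:track}
Let $\F\in\{\R,\C\}$ and let $H$ be arbitrary. Let $\Omega\subset\cM$ be a
connected component of $\{M\in\cF:f(M)\le\alpha\}$. Suppose that $\bar M\in\cM$
satisfies $\phi_t(\bar M)\in\Omega$ and $f(\phi_t(\bar M))<\alpha$ for some
$t\ge0$. Then there is an $\varepsilon>0$ such that the following holds
whenever $0<\gamma\le\varepsilon$ and $\|Z_0-\bar M\|\le\varepsilon$.
\begin{enumerate}[i.]
\item The iterates~\eqref{eq:DR} are unique, $\sum_k\|Z_k-Z_{k-1}\|<\infty$,
and $X_k$ and $Y_k$ converge to a common stationary point $M^\star\in\Omega$.
\item If $\Omega$ contains only one stationary point and this point is
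non-degenerate, then
\begin{equation}\label{eq:rate}
\|X_k-M^\star\|+\|Y_k-M^\star\|\le Ce^{-c\gamma k},
\end{equation}
where $c,C>0$ do not depend on $\gamma$, $Z_0$ and $k$.
\end{enumerate}
\end{thm}

Over $\C$, Proposition~\ref{prop:flow} verifies the hypothesis for almost every
start. This gives our main result.

\begin{thm}\label{thm:main}
Let $\F=\C$, and let $\cV$ be an irreducible component of $\cF$ that contains a
regular point. For almost every $H$ there is a relatively open set
$\cB\subset\cV$ of full measure with the following properties.
\begin{enumerate}[i.]
\item For every $\bar M\in\cB$ there are an $\varepsilon>0$ and a strict local
minimizer $M^\star\in\cV$ of~\eqref{eq:problem}, with $\rk(M^\star)=r$ and
$f(M^\star)\le f(\bar M)$, such that $Z_k$ converges and~\eqref{eq:rate} holds
whenever $0<\gamma\le\varepsilon$ and $\|Z_0-\bar M\|\le\varepsilon$.
\item For all $\bar M$ in a non-empty open subset of $\cB$, the point $M^\star$
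minimizes $f$ over $\cV$.
\item If $Z_0$ is drawn from a fixed distribution with a density on $\cV$, then
the probability of linear convergence to a strict local minimizer tends to one
as $\gamma\to0$.
\end{enumerate}
\end{thm}

The assumption has to be checked at a single point only. It holds at every
transversal point, that is, at every $M\in\cF$ of rank $r$ with
$L+T_M=\C^{n\times m}$. It also covers prescribed entries and other linear
measurements of a generic rank-$r$ matrix. Indeed, for any subspace $L$, the
restriction of $P_{L^\perp}$ to the rank-$r$ manifold has constant rank near
almost every point $M$. By the constant rank theorem, such an $M$ is regular
for $\cL=M+L$.

\section{Douglas-Rachford Limit Points}

We now show that the assumptions of Theorem~\ref{thm:main} cannot be dropped.
The next lemma is the necessary half of the fixed point characterization
in~\cite[Theorem~2]{gg}, adapted to our setting and without assuming that
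$Z_k$ converges.

\begin{lem}\label{lem:limit}
Let $\gamma>0$ and $Z_0$ be arbitrary. If $X_k\to X$, then $X\in\cF$, and there
is an $R\in T_X^\perp$ with
\[
\nabla f(X)+R\perp L,\qquad \gamma\sigma_1(R)\le(1+\gamma\mu)\sigma_r(X).
\]
In particular, $X$ is stationary.
\end{lem}

\begin{thm}\label{thm:converse}
Let $\F=\C$, and let $\cV$ be an irreducible component of $\cF$ without regular
points. For almost every $H$, there are no $\gamma>0$ and $Z_0$ for which $X_k$
converges to a point of $\cV$.
\end{thm}

This case occurs for the upper triangular $2\times2$ Toeplitz matrices with
$r=1$. There $\cF$ is a line, whereas $S_M=L$ has dimension two. In the next
two examples we take $\mu=1$ and $\cW=0$.

\subsection*{The Step Size Depends on the Start}

Let $\F=\C$, $r=\rho=1$ and $\cL=\{\diag(x,x,y)\}$. Then
$\cF=\{\diag(0,0,y)\}$, and all its non-zero points are regular. Take
\[
H=\diag(a,a,b),\quad |b|<|a|,\qquad Z_0=\diag(0,0,w),\quad |w|<\gamma(|a|-|b|).
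\]
After multiplication by a unimodular constant we have $a>0$. The iteration is
\[
Z_k=P_LX_k+\gamma H+P_{L^\perp}(Z_{k-1}-X_k).
\]
We claim that, for $k\ge1$, the matrix $Z_k$ is block diagonal, with a
Hermitian $2\times2$ block of trace at least $2\gamma a$ and a last entry of
modulus less than $\gamma a$. This holds for
$Z_1=\diag(\gamma a,\gamma a,\gamma b+w/(1+\gamma))$. If it holds for $Z_k$,
then every choice of $X_{k+1}$ is positive semi-definite and supported on the
first block, so it holds for $Z_{k+1}$. It follows that
\[
\dist(X_k,\cF)\ge\frac{\gamma a}{1+\gamma}\quad\text{for all }k\ge2 .
\]
Hence, for an open set of data, every step size fails on an open disc of
feasible starts, and $Z_0=0$ fails for all step sizes.

\subsection*{The Dichotomy Fails for Real Matrices}

Let $\F=\R$ and $r=2$, and let $\cL$ consist of the matrices
\[
M(x,y)=\begin{pmatrix}x&y&0\\0&x&y\\-1&0&x\end{pmatrix},\qquad
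\det M(x,y)=x^3-y^2 .
\]
Then $\cF=\{M(t^2,t^3):t\in\R\}$, and all points with $t\ne0$ are regular. For
$H=M(a,b)$ with $b^2<-4a$,
\[
\frac{d}{dt}f(M(t^2,t^3))=6t\,(t^4+t^2-bt-a)\ne0\quad\text{for }t\ne0 .
\]
The remaining point $M(0,0)$ has rank one and differs from $H$, so it is not
stationary either. By Lemma~\ref{lem:limit}, the sequence $X_k$ never converges
for this open set of data.

\section{Example}\label{sec:example}

Let $\cL=\cH$ be the space of $n\times m$ Hankel matrices, let
$r<\min\{n,m\}$, and take $\mu=1$, $\cW=0$. Then~\eqref{eq:problem} is
equivalent to the problem
\[
\underset{M\in\cH}{\textnormal{minimize}}\quad\|H-M\|
\quad\textnormal{subject to}\quad\rk(M)\le r
\]
from the experiment in~\cite{gg}. We denote its optimal value by $e_r$.
Reversing the order of the columns gives the Toeplitz case.

Duality gaps occur on open sets over both fields. For $r=1$, the relaxation
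replaces the Frobenius norm in $f_1$ by the nuclear norm and drops the rank
constraint~\cite{grg}. Let $n=m\ge3$, and let $H$ have ones in positions
$(1,2)$ and $(2,1)$ and zeros elsewhere. The relaxed cost of $H/2$ is
$-\frac12$. A rank-one Hankel matrix is a multiple of some $vv^T$ with
$v_1v_3=v_2^2$, and this forces $2|v_1v_2|<\|v\|^2$. By compactness,
$\min_\cF f>-\frac12$. The gap persists under small changes of $H$.

\begin{lem}\label{lem:hankel}
Every real or complex Hankel matrix $M$ of rank $r$ is regular, with
$\dim_\F S_M=2r$. Over $\C$, the set $\cF$ is irreducible.
\end{lem}

Note that $\dim_\F D_M=(n-r-1)(m-r-1)$, so the coordinate $N$ in
Lemma~\ref{lem:step} is present unless $r=\min\{n,m\}-1$.

\begin{cor}\label{cor:hankel}\leavevmode
\begin{enumerate}[i.]
\item Let $\F=\C$ and $(Z_0)_{ij}=\sum_{l=1}^rc_lz_l^{i+j-2}$, where
$(c,z)\in\C^{2r}$ is random with a positive density. For almost every
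$H\in\cH$, the probability that $X_k$ converges linearly to a strict local
minimizer tends to one as $\gamma\to0$. The probability that it converges to a
global minimizer has a positive lower limit.
\item Let $\F\in\{\R,\C\}$, and let $H\in\cH$ be any matrix of rank greater
than $r$. Then $e_r<e_{r-1}$. For every $\bar M\in\cF$ with
$\|H-\bar M\|<e_{r-1}$, there is an $\varepsilon>0$ such that $X_k$ converges
to a stationary point of rank $r$ whenever $0<\gamma\le\varepsilon$ and
$\|Z_0-\bar M\|\le\varepsilon$. If $\|H-\bar M\|$ is sufficiently close to
$e_r$, then $\varepsilon$ can be chosen so that the limit is a global
minimizer.
\end{enumerate}
\end{cor}

The condition $\|H-\bar M\|<e_{r-1}$ can be certified by any lower bound on
$e_{r-1}$. One such bound is $(\sum_{i\ge r}\sigma_i^2(H))^{1/2}$, and another
is given by the convex relaxation at rank $r-1$, whether or not it is exact.
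Finally, small steps are necessary, and in the real case they may have to be
very small.

\begin{prop}\label{prop:exp}
Let $\F=\R$, $n=m\ge5$ and $r=1$. There is an $H\in\cH$ such that, for any
start, $X_k$ can converge only if $\gamma\le n/(2^{n-2}-n)$.
\end{prop}

For $n=10$, the size used in~\cite{gg}, this bound is below $0.041$. So the
step size $\gamma=1$ of that experiment does not work for all Hankel matrices
of the same size.

\section{Conclusion}

A duality gap does not by itself prevent the non-convex Douglas-Rachford method
from converging. For complex affine structures and almost all data, a single
regular point on a component gives linear convergence from almost every start
on it, once the step size is small enough. Without such a point, convergence to
the component is impossible. For real Hankel matrices, we have proved
small-step convergence from all feasible starts that improve on the best
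approximation of lower rank. We have not settled whether almost every feasible
start works for real Hankel matrices, whether the zero start works for almost
every complex Hankel matrix, or how large the step size can be in the complex
case.

\appendix
\section{Appendix}

Below, $c$ and $C$ are positive constants that may change from line to line.
They never depend on $\gamma$, $\varepsilon$, $Z_0$ or $k$.

\subsection{Proof to Lemma~\ref{lem:step}}
\begin{proof}
On the triples $(\gamma,M,V)$ with $\gamma\in\R$, $M\in\cM$ and
$V\in S_M^\perp$, consider the map
\[
(\gamma,M,V)\mapsto\bigl(\gamma,\ (1+\gamma\mu)M+\gamma R(M)+V\bigr).
\]
It is injective on the compact set $\{0\}\times K\times\{0\}$, and its
differential is invertible there. Hence it is a diffeomorphism from a
neighbourhood of this set onto a neighbourhood of $\{0\}\times K$. Its inverse,
together with $N:=P_{D_M}V$ and $E:=P_{G_M}V$, gives~\eqref{eq:coord}. At a
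point $(0,M)$ with $M\in K$, the derivatives of the three coordinates with
respect to $Z$ are $P_{S_M}$, $P_{D_M}$ and $P_{G_M}$.

Near $\{0\}\times K$, the step $Z^+=\cT_\gamma(Z)$ is unique and smooth in
$(\gamma,Z)$. The derivative of $\cT_0$ at $M\in K$ is
\[
A_M=\bigl(1-\tfrac\rho2\bigr)I+\tfrac\rho2(2P_L-I)(2P_{T_M}-I).
\]
The product of the two reflections is orthogonal. It fixes $V$ exactly when
$P_LV=P_{T_M}V$, that is, when $V\in S_M\oplus D_M$. Therefore $A_M$ maps $G_M$
into itself, and $\|A_ME\|<\|E\|$ for $0\ne E\in G_M$ by strict convexity of
the norm. By compactness, $\|A_ME\|\le\theta\|E\|$ with one $\theta<1$ for all
$M\in K$.

Let $M\in K$, let $\eta$ be small, and put $Z':=Z-E$. The matrix
$\gamma R(M)+N$ is small and lies in $T_M^\perp$. Thus
$\svd_r(Z')=(1+\gamma\mu)M$, and the step from $Z'$ has $X'=M$. Since
$N\perp L$, equations~\eqref{eq:prox2} and~\eqref{eq:R} give
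\[
Y'=M-\gamma(I+\gamma P_L\cW P_L)^{-1}g(M).
\]
Hence $\cT_\gamma(Z')-Z'=-\rho\gamma g(M)+O(\gamma^2\|g(M)\|)$. On the segment
from $Z'$ to $Z$, the derivative of $\cT_\gamma$ is $A_M+O(\eta)$. So
\begin{equation}\label{eq:increment}
Z^+-Z=-\rho\gamma g(M)+(A_M-I)E+O(\eta s).
\end{equation}
Together with $X=M+O(\|E\|)$ and $Y-X=(Z^+-Z)/\rho$, this
proves~\eqref{eq:size}.

Since $s=O(\eta)$, the segment from $Z$ to $Z^+$ lies within $O(\eta)$ of $M$.
On it the coordinates are defined, and their derivatives differ from $P_{S_M}$,
$P_{D_M}$ and $P_{G_M}$ by $O(\eta)$. Applying them to~\eqref{eq:increment}
yields
\[
M^+=M-\rho\gamma g(M)+O(\eta s),\quad N^+=N+O(\eta s),\quad E^+=A_ME+O(\eta s),
\]
which proves~\eqref{eq:slow} and~\eqref{eq:fast}.

Both $M$ and $M^+$ lie on $\cM$, so the part of $M^+-M$ normal to $S_M$ is
$O(s^2)$. Using $\|g(M)\|\le s/\gamma$ and $\gamma\le\eta$, we obtain
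\[
f(M^+)-f(M)=\langle g(M),M^+-M\rangle+O(s^2)
\le-\rho\gamma\|g(M)\|^2+C\eta s^2/\gamma .
\]
Moreover, $\|E^+\|^2\le\theta^2\|E\|^2+C\eta s^2$. Therefore
\[
\gamma(\Lambda^+-\Lambda)\le-\rho\gamma^2\|g(M)\|^2-(1-\theta^2)\|E\|^2
+C\eta s^2,
\]
and~\eqref{eq:descent} follows if $\bar\eta$ is small enough.
\end{proof}

\subsection{Proof to Lemma~\ref{lem:component}}
\begin{proof}
Near $M\in\cV$, we have $\cV\subset\cF\subset\mathcal U$ for a connected
complex manifold $\mathcal U$ of dimension $\dim_\C S_M$. The set $\cV$ has
dimension $d$ at each of its points, so $\dim_\C S_M\ge d$.

If equality holds, then the three sets coincide near $M$. Since $\cF\ne\cL$,
we have $d<\dim_\C L$. Thus $S_M\ne L$, which implies $\rk(M)=r$, and $M$ is
regular. Conversely, if $M$ is regular, then $\cF$ is a complex manifold near
$M$. Only one irreducible component passes through such a point, so $\cF=\cV$
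locally and $\dim_\C S_M=d$.

Finally, $S_M$ is the kernel of a matrix whose entries are polynomials in $M$.
Hence $\dim_\C S_M>d$ is an algebraic condition.
\end{proof}

\subsection{Proof to Proposition~\ref{prop:flow}}
\begin{proof}
Let $d:=\dim_\C\cV$. The case $d=0$ is trivial, so let $d\ge1$. The set
$\cV^\circ$ is open and closed in $\cM$ and is therefore invariant under the
flow. Fix $\alpha$ and put $B:=\{M\in\cV^\circ:f(M)<\alpha\}$. This set is
bounded and forward invariant, and $g$ is bounded on it. It suffices to
consider trajectories that start in $B$.

\emph{Part i.} If $\cV^\circ=\cV$, then the trajectories remain in a compact
subset of $\cM$ and exist for all $t\ge0$. Otherwise,
Lemma~\ref{lem:component} provides a complex polynomial $q$ that vanishes on
$\cV\setminus\cV^\circ$ but not on all of $\cV$. It is not constant on $\cV$,
so its fibres in $\cV$ have complex dimension at most $d-1$. Scale $q$ so that
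$|q|\le1/3$ on $B$, and put
\[
B':=B\setminus\{q=0\},\qquad u:=\log\log(1/|q|).
\]
The set $B\setminus B'$ has measure zero. Because $q$ is holomorphic, its
coarea Jacobian on $\cV^\circ$ is $|dq|^2$, where $|dq|$ is the operator norm
of its differential. The coarea formula and (F2) give
\[
\int_{B'}\|\grad u\|^2=\int_{B'}\frac{|dq|^2}{|q|^2\log^2|q|}
\le C\int_{|w|\le1/3}\frac{dA(w)}{|w|^2\log^2|w|}<\infty,
\]
where $dA$ is area measure on $\C$. By (F2), $B$ has finite volume, and so
$\int_{B'}\|\grad u\|<\infty$.

Next we bound the divergence of $g$. Take an orthonormal basis
$v_1,\dots,v_{2d}$ of $S_M$ with $v_{d+j}=\ii v_j$. The second derivative of a
holomorphic parametrization is complex bilinear, so the second fundamental form
of $\cV^\circ$ satisfies $\mathrm{II}(\ii v,\ii v)=-\mathrm{II}(v,v)$. The
curvature terms therefore cancel in
\[
\operatorname{div}g=\sum_{j=1}^{2d}\Bigl(\langle v_j,\cQ v_j\rangle
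+\langle\nabla f,\mathrm{II}(v_j,v_j)\rangle\Bigr)
=\sum_{j=1}^{2d}\langle v_j,\cQ v_j\rangle\le C .
\]

Let $\tau(M)$ be the maximal time for which $\phi_t(M)$ exists and stays in
$B'$. The map $\phi_t$ is a diffeomorphism from $\{\tau>t\}$ onto an open
subset of $B'$. By Liouville's formula, its Jacobian is at least $e^{-Ct}$.
Hence, for every finite $t_1$,
\[
\int_{B'}\int_0^{\min\{t_1,\tau(M)\}}
\Bigl|\frac{d}{dt}u(\phi_t(M))\Bigr|\,dt\,dM
\le Ct_1e^{Ct_1}\int_{B'}\|\grad u\|<\infty .
\]
If $\tau(M)\le t_1$, then the trajectory, whose speed is bounded, has a limit
as $t\to\tau(M)$. This limit lies in $\cV\cap\{f<\alpha\}$ but not in $B'$, so
$q$ vanishes there. Then $u(\phi_t(M))\to\infty$, and the inner integral is
infinite. Thus $\{\tau\le t_1\}$ has measure zero for every $t_1$.

\emph{Part ii.} Consider
\[
\cN:=\{(M,V):M\in\cV^\circ,\ V\perp S_M\},\qquad \pi(M,V):=\cQ M+V .
\]
The set $\cN$ is a semi-algebraic manifold of real dimension $2nm$. By (F1) and
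Sard's theorem, almost every $H$ lies outside $\pi(\overline\cN\setminus\cN)$
and is a regular value of $\pi|_\cN$. Fix such an $H$. For $M\in\cV^\circ$, put
\[
\lambda(M):=(M,\ g(M)-\nabla f(M))\in\cN,\qquad\text{so that}\quad
\pi(\lambda(M))=H+g(M).
\]
At a stationary point, the differentials of $\lambda$ and $\pi|_\cN$ are
injective. So is the differential of $g$, and the point is non-degenerate.

Suppose that $M_j\in\cV^\circ$, $M_j\to M$ and $g(M_j)\to0$. Then
$\lambda(M_j)$ converges to a point of $\overline\cN$ that is mapped to $H$.
This point must lie in $\cN$. We have shown that
\begin{equation}\label{eq:PS}
M_j\to M,\ \ g(M_j)\to0\quad\Longrightarrow\quad M\in\cV^\circ,\ \ g(M)=0 .
\end{equation}
The stationary points in $\cV^\circ$ thus form a closed discrete set, and every
bounded set contains finitely many.

Now take a trajectory that exists for all $t\ge0$, and let $M\in\cV$ be one of
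its limit points. If $M$ were not a stationary point in $\cV^\circ$,
then~\eqref{eq:PS} would give $\|g\|\ge c$ near $M$. Having bounded speed, the
trajectory would spend infinite time in this neighbourhood. This contradicts
$\int_0^\infty\|g\|^2dt<\infty$. Since the set of limit points is connected,
the trajectory converges to one stationary point.

If that point is not a local minimizer, then its Hessian has a negative
eigenvalue, and its local stable manifold has dimension less than $2d$. The
preimages of this manifold under $\phi_1,\phi_2,\dots$ have measure zero.
Together with part i, this proves the claim.
\end{proof}

\subsection{Proof to Theorem~\ref{thm:track}}
\begin{proof}
The set $\Omega$ is compact and forward invariant. So there is a $t_1\ge1$ with
$f(\phi_{t_1}(\bar M))<\alpha$ and $\phi_t(\bar M)\in\Omega$ for all
$t\ge t_1$. Let $K\subset\cM$ be a compact neighbourhood of the union of
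$\Omega$ and this trajectory, and apply Lemma~\ref{lem:step}. By (F1), $\Omega$
has positive distance from the other components of the sublevel set. Decrease
$\bar\eta\le1$ so that $\|M^+-M\|$ is always less than this distance and so
that~\eqref{eq:fast} implies
\begin{equation}\label{eq:fast2}
\|E^+\|\le\theta_1\|E\|+C\gamma,\qquad\theta_1:=(1+\theta)/2 .
\end{equation}

Let $M_k,N_k,E_k,\eta_k,s_k,\Lambda_k$ be the quantities that belong to $Z_k$.
Initially, $\|M_0-\bar M\|+\eta_0\le C\varepsilon$. Let $\bar k\le\infty$ be
the first index with $M_k\notin K$ or $\eta_k>\bar\eta$. For $k<\bar k$,
inequalities~\eqref{eq:slow} and~\eqref{eq:fast} give
$\eta_{k+1}\le(1+Cs_k)\eta_k$. Hence
\begin{equation}\label{eq:growth}
\eta_k\le C\varepsilon\exp\Bigl(C\sum_{j<k}s_j\Bigr)
\quad\text{for }k\le\bar k .
\end{equation}
We bound the sum in two phases and conclude that $\bar k=\infty$.

\emph{Reaching $\Omega$.} Put $k_1:=\lceil t_1/(\rho\gamma)\rceil$ and let
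$k\le\min\{k_1,\bar k\}$. By~\eqref{eq:fast2},
$\|E_k\|\le C\varepsilon\theta_1^k+C\gamma$. Thus $\sum_{j<k}s_j\le C$,
and~\eqref{eq:growth} gives $\eta_k\le C\varepsilon$. By~\eqref{eq:slow}, the
$M_k$ follow Euler's method for $\dot M=-g(M)$ with step $\rho\gamma$, up to
errors whose norms sum to at most $C\varepsilon$. Since $g$ is Lipschitz on
$K$, the discrete Gronwall inequality yields
\[
\|M_k-\phi_{k\rho\gamma}(\bar M)\|\le C\varepsilon .
\]
For small $\varepsilon$, it follows that $\bar k>k_1$. Further,
$\theta_1^{k_1}\le C\gamma$ gives $\|E_{k_1}\|\le C\gamma$, and so
\[
f(M_{k_1})\le\Lambda_{k_1}\le f(\phi_{t_1}(\bar M))+C\varepsilon<\alpha .
\]
As $M_{k_1}$ is within $C\varepsilon$ of $\Omega$, it belongs to $\Omega$.

\emph{Staying in $\Omega$.} Let $k_1\le k<\bar k$. By~\eqref{eq:descent},
$f(M_{k+1})\le\Lambda_{k+1}<\alpha$. Induction and the choice of $\bar\eta$
show that $M_{k+1}\in\Omega$. Hence $\Lambda_k$ and $\Lambda_{k+1}$ lie in
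$[\min_\Omega f,\alpha]$, and~\eqref{eq:descent} gives $s_k^2/\gamma\le C$.

Let $J_k:=[\Lambda_k-cs_k^2/\gamma,\Lambda_k]$, with $c$
from~\eqref{eq:descent}, so that $J_k\subset[\Lambda_{k+1},\Lambda_k]$. Every
$y\in J_k$ satisfies $|y-f(M_k)|\le Cs_k^2/\gamma$. By (F3) and
$\vartheta\ge\frac12$,
\[
\dist(y,\cC)^\vartheta\le C\|g(M_k)\|+C(s_k^2/\gamma)^{1/2}\le Cs_k/\gamma .
\]
Therefore $s_k\le C\int_{J_k}\dist(y,\cC)^{-\vartheta}dy$. The intervals $J_k$
do not overlap, so
\[
\sum_{k_1\le k<\bar k}s_k\le
C\int_{\min_\Omega f}^{\alpha}\dist(y,\cC)^{-\vartheta}\,dy .
\]
The right-hand side is finite and independent of $\gamma$ and $\varepsilon$.
By~\eqref{eq:growth}, $\eta_k\le C\varepsilon\le\bar\eta$ for all $k\le\bar k$
if $\varepsilon$ is small. This proves $\bar k=\infty$.

Now~\eqref{eq:size} and $\sum_ks_k<\infty$ show that $Z_k$ has finite length.
By~\eqref{eq:slow}, $M_k$ converges to some $M^\star\in\Omega$. Since
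$s_k\to0$, we have $g(M^\star)=0$, and $X_k,Y_k\to M^\star$
by~\eqref{eq:size}. This proves part i.

For part ii, note that every minimizer of $f$ on $\Omega$ has cost less than
$\alpha$ and is thus stationary. So $M^\star$ is the only minimizer.
Non-degeneracy and compactness give
\[
c\|M-M^\star\|^2\le f(M)-f(M^\star)\le C\|g(M)\|^2\quad\text{on }\Omega .
\]
Hence $\Lambda_k-f(M^\star)\le Cs_k^2/\gamma^2$ for $k\ge k_1$,
and~\eqref{eq:descent} becomes
\[
\Lambda_{k+1}-f(M^\star)\le(1-c\gamma)\bigl(\Lambda_k-f(M^\star)\bigr).
\]
Moreover, $\|M_k-M^\star\|^2+s_k^2\le C(\Lambda_k-f(M^\star))$ and
$\gamma k_1\le C$. Thus~\eqref{eq:rate} follows from~\eqref{eq:size}.
\end{proof}

\subsection{Proof to Theorem~\ref{thm:main}}
\begin{proof}
Take $H$ as in Proposition~\ref{prop:flow}. Let $\cB$ be the union of the
basins of attraction under $\phi_t$ of the local minimizers in $\cV^\circ$.
These minimizers are non-degenerate, so each basin is open. By
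Lemma~\ref{lem:component}, $\cV\setminus\cV^\circ$ is a proper algebraic subset
of the irreducible set $\cV$. It is therefore nowhere dense and of measure
zero. By Proposition~\ref{prop:flow}, $\cB$ is dense and has full measure.

Let $\bar M\in\cB$ and $M^\star:=\lim_{t\to\infty}\phi_t(\bar M)$. Since
$\cF=\cV$ near $M^\star$, this point is a strict local minimizer
of~\eqref{eq:problem}. For $\alpha$ slightly larger than $f(M^\star)$, the
component $\Omega$ of the sublevel set that contains $M^\star$ lies in $\cM$
and has no other stationary point. Theorem~\ref{thm:track} gives part i.

Choose $\bar M_j\in\cB$ with $f(\bar M_j)\to\min_\cV f$. The limits of their
trajectories have no larger cost and belong to a finite set. One of them
therefore minimizes $f$ over $\cV$, and its basin proves part ii.

Finally, $\cB$ has compact subsets of probability arbitrarily close to one. By
a finite cover, each of them admits a common $\varepsilon$ in part i. This
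proves part iii.
\end{proof}

\subsection{Proof to Lemma~\ref{lem:limit}}
\begin{proof}
Write $Z_{k-1}=(1+\gamma\mu)X_k+\gamma R_k$. By the definition of $\svd_r$,
\[
R_k^*X_k=0,\qquad X_kR_k^*=0,\qquad
\gamma\sigma_1(R_k)\le(1+\gamma\mu)\sigma_r(X_k).
\]
So $R_k$ and $Z_k$ are bounded. Let $R$ be a cluster point of the averages
$\frac1j\sum_{k\le j}R_k$. By convexity, $R$ satisfies the three relations with
$X$ in place of $X_k$. In particular, $R=0$ if $\rk(X)<r$, and so
$R\in T_X^\perp$ in all cases.

The averages of $Y_k-X_k=(Z_k-Z_{k-1})/\rho$ tend to zero. Since
$\prox_{\gamma f_2}$ is affine, it follows that
$X=\prox_{\gamma f_2}(X-\gamma\mu X-\gamma R)$. Thus $X\in\cL$,
and~\eqref{eq:prox2} gives $P_L(\nabla f(X)+R)=0$.
\end{proof}

\subsection{Proof to Theorem~\ref{thm:converse}}
\begin{proof}
Let $d:=\dim_\C\cV$. By Lemma~\ref{lem:component}, $\dim_\C S_M\ge d+1$ on
$\cV$. By (F1), the semi-algebraic set $\{(M,V):M\in\cV,\ V\perp S_M\}$ has
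real dimension at most $2nm-2$. Its image under $(M,V)\mapsto\cQ M+V$ therefore
has measure zero. For $H$ outside this image, $\cV$ contains no stationary
point, and Lemma~\ref{lem:limit} proves the claim.
\end{proof}

\subsection{Proof to Lemma~\ref{lem:hankel}}
\begin{proof}
Let $\cP_j$ be the space of binary forms of degree $j$ over $\F$. Identify
$\F^n$ with $\cP_{n-1}$ and $\F^m$ with $\cP_{m-1}$. Hankel matrices $M$ then
correspond to linear functionals $\ell_M$ on $\cP_{n+m-2}$ through
$a^TMb=\ell_M(ab)$. Since $r<\min\{n,m\}$, Sylvester's theorem
(see~\cite[Section~1.3]{ik}) states that $\rk(M)\le r$ if and only if $\ell_M$
vanishes on $q\cP_{n+m-2-r}$ for some non-zero $q\in\cP_r$.

The pairs $([q],M)$ with this property form a vector bundle with
$r$-dimensional fibres over the $r$-dimensional projective space. Its image
under $([q],M)\mapsto M$ is $\cF$. Over $\C$, this shows that $\cF$ is
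irreducible.

Let $\rk(M)=r$. By a dimension count, the left and right kernels of $M$ are
$q\cP_{n-1-r}$ and $q\cP_{m-1-r}$. Hence $M$ determines $[q]$, and
\[
S_M=\{E\in\cH:\ell_E\text{ vanishes on }q^2\cP_{n+m-2-2r}\}
\]
has dimension $2r$. Near $M$, the set $\cF$ is thus contained in an analytic
manifold of dimension $2r$. A neighbourhood of $([q],M)$ in the bundle has the
same dimension and is mapped continuously and injectively into $\cF$. By
invariance of domain, $\cF$ coincides with the manifold near $M$.
\end{proof}

\subsection{Proof to Corollary~\ref{cor:hankel}}
\begin{proof}
\emph{Part i.} If the $c_l$ are non-zero and the $z_l$ are distinct, then $Z_0$
has rank $r$. The Jacobian of $(c,z)\mapsto Z_0$ is then a confluent
Vandermonde matrix with scaled columns and $n+m-1\ge2r$ rows, so it has rank
$2r$. By Lemma~\ref{lem:hankel}, this map is a local diffeomorphism into $\cF$
almost everywhere, and its image is dense in the irreducible set $\cF$. So
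$Z_0$ has a density on $\cF$, and every non-empty open subset has positive
probability. Now apply Theorem~\ref{thm:main}, recalling that only $P_LH$
matters.

\emph{Part ii.} Let $M$ be an optimal Hankel approximation of rank at most
$r-1$. The rank-one Hankel matrices span $\cH$, so one of them is not
orthogonal to $H-M\ne0$. Adding a suitable multiple of it to $M$ shows that
$e_r<e_{r-1}$.

Choose $e$ with $\|H-\bar M\|<e<e_{r-1}$. All matrices in the sublevel set
$\{M\in\cF:\|H-M\|\le e\}$ have rank $r$, so they are regular.
Theorem~\ref{thm:track} applies with $t=0$. By (F3), $f$ takes only finitely
many values at the stationary points of this set. Hence, if $e$ is sufficiently
close to $e_r$, all of them are global minimizers.
\end{proof}

\subsection{Proof to Proposition~\ref{prop:exp}}
\begin{proof}
Put $v(x,y):=(x^{n-1},x^{n-2}y,\dots,y^{n-1})^T$. Let $H$ be the real Hankel
matrix defined by the polynomial identity
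\[
v(x,y)^THv(x,y)=\tfrac12\bigl((x+\ii y)^{2n-2}+(x-\ii y)^{2n-2}\bigr).
\]
Suppose that $X_k\to X$, and let $R$ be as in Lemma~\ref{lem:limit}, so that
$X+R-H\perp\cH$. The inner product with $X$ gives
$\|X\|^2=\langle H,X\rangle$. The matrix $X$ is a multiple of $vv^T$, where
$v=v(x,y)$ for some real $x,y$ with $x^2+y^2=1$. Since $|v^THv|\le1$ and
$\|v\|^2\ge2^{1-n}$, we get $\|X\|\le2^{n-1}$.

Now let $w:=v(1,\ii)$. The real and imaginary parts of $ww^T$ are Hankel, and
$\|w\|^2=n$. Further, $\sigma_1(X+R)=\max\{\sigma_1(X),\sigma_1(R)\}$. Therefore
\[
2^{2n-3}=w^THw=w^T(X+R)w\le n\,\sigma_1(X+R)\le n(1+\gamma^{-1})2^{n-1},
\]
which is the claimed bound on $\gamma$.
\end{proof}

\end{document}
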